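# The Price of Replacing Uncertain Premises by Uncertain Rules in ASPIC⁺ with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proietti and Yuste-Ginel proved that ASPIC⁺ frameworks with uncertain rules are strictly more expressive than those with uncertain premises: the former generate, up to renaming arguments, every set of completions generated by the latter. Their proof needs an unrestricted preference relation on arguments, and they left the standard last-link and weakest-link orderings open. We determine how far the result extends. It holds under every ordering if the contrariness function may be chosen freely, but under three of the four standard orderings the simulation can require exponential size. Under both weakest-link orderings, the worst-case size for frameworks of size $n$ with at most two antecedents per rule is $2^{\Theta(n)}$. Under democratic last link, the blow-up occurs when rule bodies are unbounded. If contrariness must be classical negation, a simulation need not exist under these three orderings, and the two kinds of uncertainty become incomparable. Elitist last link is the exception: it admits a linear simulation that keeps the contrariness function, provided no premise is also the head of a rule with empty body.

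## 1 Introduction

An agent who argues with another may be unsure which facts the other accepts, or which inferences the other is prepared to draw. Structured argumentation represents the first situation by uncertain premises and the second by uncertain rules. Each way of resolving the uncertainty yields an abstract argumentation framework (Dung, 1995), called a *completion*. Two formalisms can then be compared through the sets of completions they generate.

Proietti and Yuste-Ginel (2026) carried out this comparison for ASPIC⁺. Their central result is that uncertain rules subsume uncertain premises, the idea being that a premise behaves like a rule with an empty body. However, their proof transfers the preference relation argument by argument. In applications, one ranks premises and rules, and a *lifting principle* derives the ordering of arguments. The standard principles treat premises and rules differently, so turning one into the other changes which attacks succeed.

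Our question is whether the result survives under these principles, and at what cost. We consider the last-link and weakest-link principles, each with the elitist or the democratic comparison of sets. The answer has three parts.

First, the result survives if the simulating framework may be arbitrarily large and may use any contrariness function. All preferences can then be compiled into undercuts.

Second, the simulation can be exponentially larger than the original, whichever construction is used. Under weakest link this happens with two antecedents per rule and no strict rules. Under democratic last link it happens with unbounded rule bodies. For elitist weakest link we prove a stronger statement, which also applies to ASPIC⁺ without uncertainty. There are theories of size $O(m)$ whose defeat graph cannot be reproduced with $h$ ordinary premises in size less than $2^{m/4-h}$, even if isolated auxiliary arguments are allowed.

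Third, under the same three orderings the result is false when contrariness is classical negation. Of the four orderings, only elitist last link preserves both size and negation, and it does so for all *tidy* frameworks, where no premise is also the head of a rule with empty body.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 proves the results, which are collected in Table 1. Section 5 answers the corresponding question for assumption-based argumentation, and Section 6 lists limitations and open problems.

## 2 State of the Art and Contribution

Rule-incomplete ASPIC⁺ frameworks were defined by Yuste-Ginel and Proietti (2023). Premise-incomplete ones were studied, for a fragment of ASPIC⁺, by Odekerken et al. (2025). The closest work to ours is that of Proietti and Yuste-Ginel (2026), from which we take the general definitions, the notion of equivalence and the replacement of premises by rules. Their Theorems 9 and 10 establish that uncertain rules are strictly more expressive. The remark after their Theorem 10 observes that the construction fails under last link and weakest link, and leaves its adaptation open. Later work by Yuste-Ginel (2026) concerns uncertain preferences, again given directly on arguments. To our knowledge, neither the existence nor the size of a simulation has been determined for lifted orderings.

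Some of our tools are adaptations of known ideas. Modgil and Prakken (2013, Section 2.3) point out that undercuts can encode preferences. Antoniou et al. (2001) eliminate facts and priorities from defeasible logic, preserving conclusions rather than argument graphs. Our Lemma 1 is the familiar product of a grammar with a tree automaton. The proof of Theorem 5 cuts derivations at a part of intermediate weight and exchanges such parts, in the tradition of lower bounds for monotone arithmetic circuits (Jerrum and Snir, 1982).

Our main contribution consists of the lower bounds and counterexamples in Theorems 4–8. They apply to every simulating framework and make no assumption about how it was obtained.

## 3 ASPIC⁺ Frameworks with Priorities and Uncertain Components

### 3.1 Arguments, Orderings and Defeats

**Definition 1** (Modgil and Prakken, 2013). An **argumentation theory** consists of:

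- a language $\mathcal L$ with a contrariness function $\overline{\,\cdot\,}:\mathcal L\to\wp(\mathcal L)$;
- disjoint sets of strict ($\to$) and defeasible ($\Rightarrow$) rules, a rule being a pair of a finite set of formulas (its **body**) and a formula (its **head**);
- a partial naming function $\mathfrak n$ from defeasible rules to $\mathcal L$;
- a set of premises, divided into axioms and ordinary premises.

Let $\varphi\in\overline\psi$. The two formulas are **contradictories** if also $\psi\in\overline\varphi$, and otherwise $\varphi$ is a **contrary** of $\psi$. Every formula must have a contradictory.

**Arguments** are defined inductively. A premise is an argument for itself. A rule, together with exactly one argument for each member of its body, forms an argument for its head. This rule is the **top rule**, and those arguments are the **immediate subarguments**.

We write $\mathsf{Conc}(X)$, $\mathsf{Prem}(X)$, $\mathsf{Prem}_p(X)$ and $\mathsf{Def}(X)$ for the conclusion, premises, ordinary premises and defeasible rules of $X$. An argument is **strict** if $\mathsf{Def}(X)=\varnothing$ and **defeasible** otherwise. It is **firm** if $\mathsf{Prem}_p(X)=\varnothing$. The set $\mathsf{Last}(X)$ is $\{r\}$ if $X$ has a defeasible top rule $r$. Otherwise it is the union of $\mathsf{Last}(Y)$ over the immediate subarguments $Y$ of $X$.

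A theory **uses classical negation** if $\varphi\in\overline\psi$ holds exactly when $\varphi=\neg\psi$ or $\psi=\neg\varphi$. In that case $|\overline\varphi|\le 2$ and $\varphi\notin\overline\varphi$ for all $\varphi$.

**Definition 2** (Modgil and Prakken, 2013, corrected version). **Priorities** are a preorder on the ordinary premises and a preorder on the defeasible rules, with strict parts $<$. They are **total** if both preorders are. For finite sets, $\Gamma\lhd\Gamma'$ fails if $\Gamma=\varnothing$, and holds if $\Gamma\ne\varnothing=\Gamma'$. For non-empty sets it is defined in one of two ways:

- **elitist**: some member of $\Gamma$ is $<$ every member of $\Gamma'$;
- **democratic**: every member of $\Gamma$ is $<$ some member of $\Gamma'$.

Under **last link**, $X\prec Y$ iff $\mathsf{Last}(X)\lhd\mathsf{Last}(Y)$, or both arguments are strict and $\mathsf{Prem}_p(X)\lhd\mathsf{Prem}_p(Y)$.

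Under **weakest link**, $X\prec Y$ means $\mathsf{Prem}_p(X)\lhd\mathsf{Prem}_p(Y)$ if both arguments are strict. Otherwise, it means $\mathsf{Def}(X)\lhd\mathsf{Def}(Y)$ if both are firm. In all remaining cases it means that both comparisons hold.

These are the four **standard orderings**. Each is asymmetric. Throughout, "below" and "above" refer to strict priorities.

It is convenient to state the usual definition of defeat in terms of the point of attack.

**Definition 3.** An argument is **exposed** if it is an ordinary premise or has a defeasible top rule. We say that $X$ **hits** $Y$ if $Y$ is exposed and one of the following holds:

- $\mathsf{Conc}(X)\in\overline{\mathfrak n(r)}$ for the top rule $r$ of $Y$ (an undercut);
- $\mathsf{Conc}(X)$ is a contrary of $\mathsf{Conc}(Y)$;
- the two conclusions are contradictories and $X\not\prec Y$.

$X$ **defeats** $Y$ if it hits a subargument of $Y$, possibly $Y$ itself. The **graph** of a theory consists of its arguments and defeats.

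The next fact follows directly from this definition and the asymmetry of $\prec$.

**Fact 1.** *Let $X$ and $X'$ both have conclusion $\kappa$, and suppose that $X$ hits $Y$ while $X'$ does not. Then:*

1. *$\kappa$ and $\mathsf{Conc}(Y)$ are contradictories, and an argument $Z$ for $\kappa$ hits $Y$ iff $Z\not\prec Y$;*
2. *if $X'$ is exposed, then $Y$ hits $X'$.*

### 3.2 Uncertainty and Relative Expressivity

**Definition 4** (after Proietti and Yuste-Ginel, 2026). A **premise-incomplete structured argumentation framework** (prem-ISAF) is a theory with an argument ordering in which some premises are marked as uncertain. A **rule-incomplete** one (rul-ISAF) has some rules marked instead. A **completion** is the graph obtained after deleting any subset of the uncertain components. A prem-ISAF is **tidy** if no premise is the head of a rule with empty body.

The arguments and the graph of an incomplete framework are those obtained when nothing is deleted. Every completion is an induced subgraph of this graph and is closed under subarguments.

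**Definition 5.** $\mathcal G$ **simulates** $\mathcal F$ if there is a bijection $X\mapsto\widehat X$ between their arguments that maps the set of completions of $\mathcal F$ onto that of $\mathcal G$. The **size** of a framework is
$$|\mathcal F|=|\mathcal L|+\sum_{r}\bigl(1+|\mathrm{body}(r)|\bigr).$$

Simulation is exactly the equivalence of completion sets used by Proietti and Yuste-Ginel. A class is **at least as expressive** as another if it contains a simulation of each member of the other. When a statement is made *under* an ordering, both frameworks use that ordering, each with its own priorities. The components not counted in $|\mathcal F|$ have $O(|\mathcal F|^2)$ entries.

In the examples and counterexamples for prem-ISAFs below, **all premises are ordinary and uncertain**. Unless stated otherwise, the language consists of the formulas mentioned and their negations, with classical negation.

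**Example 1.** For $m\ge2$, the prem-ISAF $\mathcal V_m$ has premises $c,c',\neg a_1$ and $a_j,b_j,b_j'$ for $j\in[m]=\{1,\dots,m\}$. Its rules are
$$\delta_j:\ b_j,b_j'\Rightarrow a_j,\qquad a_1,\dots,a_m\to\chi,\qquad \sigma:\ c,c'\Rightarrow\neg\chi.$$
Let $B$ be the argument for $\neg\chi$. For $x\subseteq[m]$, let $A_x$ be the argument for $\chi$ that obtains $a_j$ by $\delta_j$ if $j\in x$, and takes it as a premise otherwise.

Give $c,c',\sigma$ rank 2 and everything else rank 1, higher ranks being preferred. Under both democratic orderings, $A_x\prec B$ iff $A_x$ is defeasible. Hence $A_x$ defeats $B$ iff $x=\varnothing$. Moreover, $\neg a_1$ defeats $a_1$.

## 4 Comparing Uncertain Rules and Uncertain Premises under Priorities

### 4.1 Upper Bounds

All our simulations record some information about an argument in its conclusion. A **labelling** of a prem-ISAF $\mathcal F$ is a map $\lambda$ on its arguments such that:

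- (a) $\lambda(X)$ determines $\mathsf{Conc}(X)$;
- (b) if $X$ is not a premise, $\lambda(X)$ is determined by its top rule and the labels of its immediate subarguments;
- (c) no premise shares its label with an argument whose top rule has empty body.

Let $\mathcal F^\lambda$ have no premises and the following rules:

- for each premise $\varphi$, the rule $r_\varphi=\langle\varnothing,\lambda(\varphi)\rangle$, which is defeasible iff $\varphi$ is ordinary and uncertain iff $\varphi$ is uncertain;
- for each argument $X$ with top rule $r$ and immediate subarguments $X_1,\dots,X_t$, the certain rule $\langle\{\lambda(X_1),\dots,\lambda(X_t)\},\lambda(X)\rangle$. We call it a **copy** of $r$, and it is strict iff $r$ is.

Let $\tau X$ result from $X$ by replacing each premise $\varphi$ with $r_\varphi$ and each rule application with the corresponding copy.

**Lemma 1.** *The map $\tau$ is a bijection onto the arguments of $\mathcal F^\lambda$. If contrariness, names and priorities are chosen so that $X$ hits $Y$ iff $\tau X$ hits $\tau Y$, then $\mathcal F^\lambda$ simulates $\mathcal F$.*

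*Proof.* By (a) and (c), each new rule comes from a unique premise or rule. So $X$ can be recovered from $\tau X$.

For surjectivity we use induction on an argument $Z$ of $\mathcal F^\lambda$. If its top rule is $r_\varphi$, then $Z=\tau\varphi$. Otherwise its top rule is a copy of some $r$, and its immediate subarguments have the form $\tau X_1,\dots,\tau X_t$. By (a), $r$ applies to $X_1,\dots,X_t$ and gives an argument $X$. By (b), $\lambda(X)$ is the head of the copy, so $Z=\tau X$.

Finally, $\tau$ maps the subarguments of $X$ onto those of $\tau X$, and $\tau X$ uses $r_\varphi$ iff $\varphi\in\mathsf{Prem}(X)$. Hence defeats correspond, and deleting uncertain premises corresponds to deleting their rules. ∎

Except in Theorem 2, the language of $\mathcal F^\lambda$ consists of the labels, a fresh name for each defeasible rule, and a fresh contradictory for each of these formulas. To *let a label undercut $r$* is to put it in $\overline{\mathfrak n(r)}$. If bodies have at most $k\geq 1$ members and each conclusion has at most $N$ labels, then
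$$|\mathcal F^\lambda|=O(|\mathcal F|\,N^k).\tag{1}$$

This already answers the open question in its unrestricted form.

**Theorem 1.** *Every prem-ISAF, with any preference relation, is simulated by a rul-ISAF whose only attacks are undercuts. Hence, with unrestricted contrariness and size, rul-ISAFs are at least as expressive as prem-ISAFs under every ordering.*

*Proof.* Take $\lambda(X)=X$, and let $\lambda(X)$ undercut the rules with head $\lambda(Y)$ iff $X$ hits $Y$. This is possible because $\tau Y$ has a defeasible top rule whenever $Y$ is exposed. Lemma 1 applies, and undercuts do not depend on preferences. ∎

Under one ordering, no relabelling is needed.

**Theorem 2.** *Under elitist last link, every tidy prem-ISAF is simulated by a rul-ISAF with the same language and contrariness function, and with one additional rule per premise.*

*Proof.* By tidiness, $\lambda=\mathsf{Conc}$ is a labelling. Keep the language, contrariness function and names, and leave each $r_\varphi$ unnamed. Keep the priorities on the old rules. Order the defeasible rules $r_\varphi$ like their premises, and place them above all old rules. By Lemma 1, it suffices to show that $X\prec Y$ iff $\tau X\prec\tau Y$ for exposed $Y$.

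The set $\mathsf{Last}(\tau X)$ consists of $\mathsf{Last}(X)$ and some rules $r_\psi$ with $\psi\in\mathsf{Prem}_p(X)$. It contains all of the latter when $X$ is strict. If $Y$ has top rule $r$, both comparisons therefore say that some member of $\mathsf{Last}(X)$ is below $r$. If $Y$ is a premise $\varphi$, both say that $X$ is defeasible or has an ordinary premise below $\varphi$. ∎

The construction of Theorem 1 can turn a finite framework into an infinite one. Coarser labels avoid this.

**Theorem 3.** *Let $\mathcal F$ be a prem-ISAF of finite size $n$ whose bodies have at most $k\ge1$ members. It is simulated by a rul-ISAF of size*

1. *$O(3^kn)$ under either last-link ordering;*
2. *$2^{O(kn)}$ under either weakest-link ordering;*
3. *$n^{O(k)}$ under either weakest-link ordering, if its priorities are total.*

*Proof.* (1) Let $\lambda(X)$ record $\mathsf{Conc}(X)$ and whether $X$ is a premise, another strict argument, or defeasible. Copies and rules $r_\varphi$ inherit the priorities of their originals. Put the defeasible $r_\varphi$ above all copies in the elitist case, and below all copies in the democratic case.

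Make $\lambda(X)$ and $\lambda(Y)$ contradictories iff the conclusions are contradictories and $X,Y$ are both strict or both defeasible. For exposed $Y$, let $\lambda(X)$ undercut the top rule of $\tau Y$ iff one of the following holds:

- $X$ hits $Y$ by one of the first two clauses of Definition 3;
- the conclusions are contradictories, $X$ is strict and $Y$ is defeasible.

These conditions depend only on $\lambda(X)$ and the top rule of $\tau Y$, and each implies that $X$ hits $Y$. It remains to check the other pairs with contradictory conclusions and $Y$ exposed.

[Case: $X$ is defeasible and $Y$ is a premise] Then $X\prec Y$, and $\tau X$ does not attack $\tau Y$. There is no hit on either side.

[Case: $X$ is strict and $Y$ is a premise] Then $\mathsf{Last}(\tau X)=\{r_\psi\mid\psi\in\mathsf{Prem}_p(X)\}$, so the two comparisons agree.

[Case: both are defeasible] Then $\mathsf{Last}(\tau X)$ consists of copies of the members of the non-empty set $\mathsf{Last}(X)$, and possibly some rules $r_\psi$. By their placement, the latter do not affect the comparison with the top rule of $\tau Y$.

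Lemma 1 and equation (1) with $N=3$ give the bound.

(2) Let $\lambda(X)$ record the top rule of $X$ (or $X$ itself if it is a premise), $\mathsf{Prem}_p(X)$ and $\mathsf{Def}(X)$. Whether $X$ hits $Y$ depends only on their labels, so we can use undercuts as in Theorem 1. There are at most $n2^n$ labels.

(3) In the labels of (2), replace each non-empty set by the priority class of a least member (elitist) or of a greatest member (democratic). This is still a labelling and still determines hits. There are at most $n(n+1)^2$ labels. ∎

### 4.2 Lower Bounds for Weakest Link

A simulation is only required to preserve completions, so it may build $\widehat X$ quite differently from $X$. The next lemma extracts the structure that it cannot avoid. Call a prem-ISAF **rigid** if all its premises are uncertain, no rule has empty body, and distinct arguments have distinct sets of premises. For instance, $\mathcal V_m$ is rigid. Rigid frameworks are tidy.

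**Lemma 2.** *Let a rul-ISAF $\mathcal G$ simulate a rigid prem-ISAF $\mathcal F$, and call $\mathsf{Prem}(X)$ the* **support** *of $\widehat X$. Then:*

1. *$\mathcal G$ has no premises, and its arguments without proper subarguments are exactly the $\widehat a$ for premises $a$ of $\mathcal F$;*
2. *$\widehat a$ is a subargument of $\widehat X$ iff $a\in\mathsf{Prem}(X)$;*
3. *the support of any other argument of $\mathcal G$ is the union of the supports of its immediate subarguments, and properly contains each of them;*
4. *if $X$ has exactly two premises and both are undefeated, every defeater of $\widehat X$ hits $\widehat X$.*

*Proof.* The empty graph is a completion of $\mathcal F$, and hence of $\mathcal G$. So $\mathcal G$ has no premises and no certain rule with empty body.

Let $\widehat Y$ be a subargument of $\widehat X$. The completion of $\mathcal F$ with premises $\mathsf{Prem}(X)$ contains $X$. Its image is closed under subarguments, so it also contains $Y$. Thus $\mathsf{Prem}(Y)\subseteq\mathsf{Prem}(X)$, which gives one direction of (2). By rigidity it also shows that $\widehat a$ has no proper subargument. So $\widehat a$ consists of a single uncertain rule with empty body.

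Conversely, let $a\in\mathsf{Prem}(X)$. Consider the completion of $\mathcal G$ that keeps just the uncertain rules used in $\widehat X$. Its preimage contains $X$, and hence $a$. So the rule of $\widehat a$ is used in $\widehat X$, proving (2).

Every argument of $\mathcal G$ therefore has some $\widehat a$ as a subargument, which completes (1). Item (3) follows from (1), (2) and rigidity. In (4), the proper subarguments of $\widehat X$ are the images of the two premises, and nothing hits them. ∎

In a framework without premises, the standard orderings reduce to a single comparison:
$$Z\prec Z'\iff\mathsf{Rel}(Z)\lhd\mathsf{Rel}(Z'),\tag{2}$$
where $\mathsf{Rel}$ is $\mathsf{Last}$ under last link and $\mathsf{Def}$ under weakest link.

Under democratic weakest link, (2) has a consequence that fails when premises are present. An argument weaker than an exposed $Y$ is also weaker than every argument containing $Y$. Our first lower bound exploits this difference.

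**Theorem 4.** *Under democratic weakest link, there are tidy prem-ISAFs of size $O(m)$, with no strict rules and bodies of size two, such that every simulating rul-ISAF has at least $(3/2)^m$ formulas.*

*Proof.* Take premises $u_0,d,c_j$ and $a_{j,t}$ for $j\in[m]$ and $t\in\{0,1,2\}$, and rules
$$\rho_{j,t}:\ u_{j-1},a_{j,t}\Rightarrow u_j,\qquad\sigma_j:\ c_j,d\Rightarrow e_j.$$
In addition to negation, make $u_m$ a contradictory of every $c_j$ and every $e_j$. The strict priorities are the following:

- $u_0$ and all $a_{l,t}$ are below $d$;
- $u_0$ and all $a_{l,t}$ except $a_{j,0}$ are below $c_j$;
- all $\rho_{l,t}$ except $\rho_{j,1}$ are below $\sigma_j$.

This framework is rigid. It has an argument $E_j$ for $e_j$, and an argument $A_x$ for $u_m$ for each $x\in\{0,1,2\}^m$. We have $A_x\prec c_j$ iff $x_j\neq0$, and $A_x\prec E_j$ iff $x_j\ne1$. Thus $A_x$ defeats $c_j$ if $x_j=0$, defeats $E_j$ but not $c_j$ if $x_j=1$, and defeats neither if $x_j=2$.

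Suppose that, in a simulation, $\widehat A_x,\widehat A_y,\widehat A_z$ share a conclusion and $(x_j,y_j,z_j)=(0,1,2)$. Then $\widehat A_x$ hits $\widehat c_j$ and $\widehat A_y$ does not, so $\widehat A_y\prec\widehat c_j$ by Fact 1. By Lemma 2, $\varnothing\ne\mathsf{Def}(\widehat c_j)\subseteq\mathsf{Def}(\widehat E_j)$. Hence (2) gives $\widehat A_y\prec\widehat E_j$.

On the other hand, the proper subarguments of $\widehat E_j$ are $\widehat c_j$ and $\widehat d$, and $\widehat A_y$ defeats neither. So $\widehat A_y$ hits $\widehat E_j$, while $\widehat A_z$ does not. Fact 1 gives $\widehat A_y\not\prec\widehat E_j$, a contradiction.

The vectors whose arguments share a conclusion therefore take at most two values in each coordinate. Each conclusion serves at most $2^m$ of the $3^m$ vectors. ∎

Under elitist weakest link the obstacle is different. An attack fails when the attacker contains both a weak premise and a weak rule, and a single comparison cannot detect all such coincidences cheaply. Here the lower bound depends only on the graph. An argument is **isolated** if it takes part in no defeat.

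**Theorem 5.** *Under elitist weakest link, there are tidy prem-ISAFs $\mathcal E_m$ of size $O(m)$, with classical negation, no strict rules and bodies of size at most two, that have the following property. Let $\mathcal G$ be a framework with $h$ ordinary premises whose graph, after deleting some isolated arguments, is isomorphic to that of $\mathcal E_m$. Then*
$$|\mathcal G|\ge2^{m/4-h}.$$
*In particular, every rul-ISAF simulating $\mathcal E_m$ has size at least $2^{m/4}$.*

*Proof.* Let $I=[m]\times\{0,1\}$, and identify $x\in\{0,1\}^m$ with $\{(j,x_j)\mid j\in[m]\}\subseteq I$. The premises are $u_0$ and $a_p,b_p,c_p,d_p$ for $p\in I$. For each $p=(j,t)\in I$ there are four rules:
$$u_{j-1},a_p\Rightarrow u_j,\qquad \rho_p:\ u_{m+j-1},b_p\Rightarrow u_{m+j},$$
$$\theta_p:\ c_p\Rightarrow g,\qquad \sigma_p:\ g,d_p\Rightarrow\neg u_{2m}.$$
The only strict priorities are $a_p<c_p$, $a_p<d_q$, $\rho_q<\sigma_q$ and $\rho_q<\theta_p$, for all $p,q\in I$.

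The arguments for $u_{2m}$ are the $A_{x,y}$ with $x,y\in\{0,1\}^m$, where $A_{x,y}$ uses $a_p$ for $p\in x$ and $\rho_q$ for $q\in y$. The arguments for $\neg u_{2m}$ are the $B_{p,q}$, where $B_{p,q}$ uses $c_p,d_q,\theta_p,\sigma_q$. We have $A_{x,y}\prec B_{p,q}$ iff $(p,q)\in x\times y$. So $A_{x,y}$ defeats $B_{p,q}$ iff $(p,q)\notin x\times y$. Every $B_{p,q}$ defeats every $A_{x,y}$, and there are no other defeats.

Let $\mathcal G$ be as in the statement, of finite size $s$, and write $\widehat X$ for the image of $X$. For an argument $Z$ of $\mathcal G$ put
$$N(Z)=\{(p,q)\in I\times I\mid Z\text{ does not hit }\widehat B_{p,q}\}.$$

[**Claim 1.** $N(\widehat A_{x,y})=x\times y$, and $N(Z)=I\times I$ for every other $Z$.]

Every defeater of a subargument of $\widehat B_{p,q}$ defeats $\widehat B_{p,q}$. The sets of defeaters of the various $\widehat B_{p',q'}$ are distinct and equally large, and the $\widehat A_{x,y}$ have defeaters outside all of these sets. Hence no proper subargument of $\widehat B_{p,q}$ is defeated. Defeating and hitting $\widehat B_{p,q}$ thus coincide, which proves the claim.

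Call $(\mathsf{Conc}(Z),\mathsf{Prem}_p(Z))$ the **colour** of $Z$. There are at most $s2^h$ colours.

[**Claim 2.** For each colour $\gamma$ there are a set $S_\gamma\subseteq I\times I$ and, for each rule $r$, a set $S_\gamma(r)\subseteq I\times I$, such that $N(Z)=S_\gamma\cup S_\gamma(Z)$ for all $Z$ of colour $\gamma$. Here $S_\gamma(Z)$ is the union of $S_\gamma(r)$ over the rules used in $Z$.]

Fix $(p,q)$ and let $B=\widehat B_{p,q}$, which is exposed by Claim 1. By Fact 1, among arguments $Z$ of colour $\gamma$ the condition $(p,q)\in N(Z)$ is either constant or equivalent to $Z\prec B$.

If $B$ is an ordinary premise, $Z\prec B$ is equivalent to $\mathsf{Prem}_p(Z)\lhd\mathsf{Prem}_p(B)$, which is fixed by $\gamma$. Otherwise $B$ is defeasible. Since $\gamma$ fixes firmness and the comparison of premises, $Z\prec B$ is then either always false or equivalent to $\mathsf{Def}(Z)\lhd\mathsf{Def}(B)$.

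If the condition is always true, put $(p,q)$ in $S_\gamma$. If it is not constant, put $(p,q)$ in $S_\gamma(r)$ for each defeasible $r$ below all of $\mathsf{Def}(B)$. This proves the claim.

The **span** of $S\subseteq I\times I$ is the set of rows and columns that $S$ meets, and its **weight** is the size of its span. Weight is subadditive, and $x\times y$ has weight $2m$. Fix an enumeration of the body of each rule. We assign a **key** to each $Z=\widehat A_{x,y}$, of colour $\gamma$, using the first case that applies.

- If $S_\gamma$ has weight at least $m/2$, the key is $\gamma$.
- If $S_\gamma(r)$ has weight at least $m/2$ for some rule $r$ of $Z$, choose one such $r$. The key is $(\gamma,r)$.
- Otherwise $S_\gamma(Z)$ has weight above $3m/2$. Choose a minimal subargument $Y$ for which $S_\gamma(Y)$ has weight at least $m/2$. Let $r$ be its top rule and $Y_1,\dots,Y_t$ its immediate subarguments. Let $e$ be least such that
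$$S=S_\gamma(r)\cup S_\gamma(Y_1)\cup\dots\cup S_\gamma(Y_e)$$
has weight at least $m/2$. Then $e\geq1$, and $S$ has weight less than $m$, being a union of two sets of weight less than $m/2$. The key is $\bigl(\gamma,r,e,\bigcup_{l\le e}\mathsf{Prem}_p(Y_l)\bigr)$.

[**Claim 3.** At most $2^{3m/2}$ pairs $(x,y)$ share a key.]

It suffices to find a set of weight at least $m/2$ contained in $x\times y$ for all pairs with that key, since its span fixes at least $m/2$ of their $2m$ bits. For the first two kinds of key, take $S_\gamma$ or $S_\gamma(r)$.

For the third kind, fix one $Z'$ with the given key, and let $Y'$ and $S'$ be the objects chosen for it. Let $Z=\widehat A_{x,y}$ have the same key, with objects $Y$ and $S$. At one occurrence of $Y$ in $Z$, replace $Y_1,\dots,Y_e$ by $Y_1',\dots,Y_e'$. Because the keys agree, the result $W$ is an argument of colour $\gamma$. By Claim 2,
$$(N(Z)\setminus S)\cup S'\ \subseteq\ N(W)\ \subseteq\ N(Z)\cup N(Z').$$
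The right-hand side has at most $2m^2<|I\times I|$ members. So $N(W)=x''\times y''$ for some $x'',y''$, by Claim 1.

Since $S$ has weight less than $m$, it misses some row $p\in x$ and some column $q\in y$. Hence $\{p\}\times y$ and $x\times\{q\}$ lie in $x''\times y''$, which forces $x''=x$ and $y''=y$. Therefore $S'\subseteq x\times y$, proving the claim.

Each colour has at most $1+\sum_r(1+2^h|\mathrm{body}(r)|)\le s2^h$ keys. Counting the pairs $(x,y)$ gives $4^m\le(s2^h)^2\,2^{3m/2}$, that is, $s\ge2^{m/4-h}$. Finally, a rul-ISAF simulating $\mathcal E_m$ has an empty completion, so $h=0$. ∎

The dependence on $h$ cannot be removed.

**Proposition 1.** *Under elitist weakest link, every finite prem-ISAF $\mathcal F$ has a rul-ISAF of linear size whose completions are, up to renaming, those of $\mathcal F$ with one extra isolated argument for each premise of $\mathcal F$.*

*Proof.* Replace each premise $\varphi$ by a fresh certain premise $\varphi^\circ$ of the same kind and priority, with a fresh contradictory. Add an unnamed rule $r_\varphi=\langle\{\varphi^\circ\},\varphi\rangle$, defeasible iff $\varphi$ is ordinary and uncertain iff $\varphi$ is uncertain. Order the rules as in Theorem 2. The new arguments are the isolated $\varphi^\circ$ and the evident images $\tau X$.

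Let $Y$ be exposed. If $Y$ has a top rule, no $r_\varphi$ is below it, while every old defeasible rule is below every defeasible $r_\varphi$. So the comparisons of rules and of premises are both unchanged, as is firmness.

If $Y$ is a premise $\varphi$, then $X\prec Y$ iff $X$ has an ordinary premise $\psi<\varphi$. In that case $r_\psi<r_\varphi$ as well, so the condition is equivalent to $\tau X\prec\tau Y$. Hits are therefore preserved. ∎

**Remark 1** (On premises as a resource). Taken together, the last two results show that the graph of $\mathcal E_m$, up to isolated arguments, can be produced in polynomial size with $O(m)$ ordinary premises, but not with $o(m)$. Thus, even without uncertainty, ordinary premises cannot be eliminated cheaply under elitist weakest link.

### 4.3 Lower Bounds for Total Priorities

By Theorem 3, an exponential lower bound for total priorities, or for last link, needs large bodies. A single large body is enough.

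**Theorem 6.** *Let $m\geq 2$ be even. Under democratic last link and under either weakest-link ordering, $\mathcal V_m$ can be given total priorities with two ranks such that every simulating rul-ISAF has at least $2^{m/2}$ rules.*

*Proof.* In the democratic cases use the ranks of Example 1. In the elitist case put $J=[m/2]$, give rank 1 to the rules $\delta_j$ with $j\in J$ and to the premises $b_j$ with $j\notin J$, and give rank 2 to everything else. Then $A_x$ fails to defeat $B$ iff $x$ meets both $J$ and its complement.

Fix a simulation. By Lemma 2(4), defeating and hitting $\widehat B$ coincide. Call $\{a_j,b_j,b_j'\}$ the $j$-th block. The only supports meeting two blocks are those of the $\widehat A_x$, and these are pairwise incomparable. Call $j$ **merged** if $\widehat a_j$ shares its conclusion with an argument $Y_j$ whose support is contained in $\{b_j,b_j'\}$.

[**Claim 1.** At most $m/2$ indices are merged.]

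By Lemma 2(3), the immediate subarguments of $\widehat A_\varnothing$ are $\widehat a_1,\dots,\widehat a_m$. Let $x$ be a set of merged indices, and replace $\widehat a_j$ by $Y_j$ for each $j\in x$. The support of the resulting argument meets every block and is contained in $\mathsf{Prem}(A_x)$, so this argument is $\widehat A_x$.

For distinct merged $j,l$, the four arguments $\widehat A_x$ with $x\subseteq\{j,l\}$ thus share their top rule, and
$$\mathsf{Rel}(\widehat A_\varnothing)\cup\mathsf{Rel}(\widehat A_{\{j,l\}})=\mathsf{Rel}(\widehat A_{\{j\}})\cup\mathsf{Rel}(\widehat A_{\{l\}}).\tag{3}$$

[Case: democratic] Of these four arguments only $\widehat A_\varnothing$ hits $\widehat B$. By Fact 1, $\widehat A_{\{j\}}\prec\widehat B$, $\widehat A_{\{l\}}\prec\widehat B$ and $\widehat A_\varnothing\not\prec\widehat B$. But $\widehat a_1$ is defeated, hence defeasible, so $\mathsf{Rel}(\widehat A_\varnothing)\neq\varnothing$. Now (2) and (3) give $\widehat A_\varnothing\prec\widehat B$, a contradiction. So at most one index is merged.

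[Case: elitist] Suppose $j\in J$ and $l\notin J$. Then $\widehat A_{\{j\}}$ and $\widehat A_{\{l\}}$ hit $\widehat B$, while $\widehat A_{\{j,l\}}$ does not. By Fact 1, some rule of $\widehat A_{\{j,l\}}$ is below all of $\mathsf{Def}(\widehat B)$, and no rule of the other two is. This contradicts (3). So all merged indices lie in the same half of $[m]$.

[**Claim 2.** If $j\in y\setminus x$ and $\widehat A_x,\widehat A_y$ share their top rule, then $j$ is merged.]

Choose an immediate subargument $Z$ of $\widehat A_x$ with $a_j$ in its support, and an immediate subargument $Z'$ of $\widehat A_y$ with $b_j$ in its support. By Lemma 2(3), both supports lie in the $j$-th block. So $Z=\widehat a_j$, and the support of $Z'$ is contained in $\{b_j,b_j'\}$.

If $Z$ and $Z'$ had different conclusions, they could both be used in one application of the shared rule. This would give a support containing $a_j$ and $b_j$, and there is none. Hence $j$ is merged.

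By the two claims, the arguments $\widehat A_x$, with $x$ ranging over sets of unmerged indices, have at least $2^{m/2}$ different top rules. ∎

### 4.4 Classical Negation

The simulations of Theorems 1 and 3 may let many formulas undercut the same rule. We now show that this freedom is essential.

**Theorem 7.** *Under elitist weakest link, for every $d\geq 1$ there is a finite tidy prem-ISAF with classical negation, total priorities and bodies of size two that is not simulated by any rul-ISAF, finite or infinite, in which $|\overline\varphi|\le d$ for all $\varphi$.*

*Proof.* Let $m=8d+1$. Let $x,y$ range over $[m]$ and $p,q$ over $\{0,\dots,m\}$. Take premises $a_x,b_y,b_y',c_p,c_q'$ and rules
$$\delta_y:\ b_y,b_y'\Rightarrow o_y,\qquad a_x,o_y\to\chi,\qquad\sigma_{p,q}:\ c_p,c_q'\Rightarrow\neg\chi.$$
Give $a_x$ rank $x$, $c_p$ rank $p+1$, and all other premises rank $m+1$. Give $\delta_y$ rank $y$ and $\sigma_{p,q}$ rank $q+1$.

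The framework is rigid. Write $O_y$, $A_{x,y}$ and $B_{p,q}$ for its arguments for $o_y$, $\chi$ and $\neg\chi$. The $A_{x,y}$ are undefeated, and $A_{x,y}$ fails to defeat $B_{p,q}$ iff $x\le p$ and $y\le q$.

Suppose there is a simulation as in the statement. By Lemma 2(4), defeating and hitting $\widehat B_{p,q}$ coincide. All $\widehat A_{x,y}$ hit $\widehat B_{0,0}$, through either its conclusion or the name of its top rule. So their conclusions $\kappa(x,y)$ take at most $2d$ values.

Recall that $\widehat A_{x,y}$ does not hit $\widehat B_{x,y}$. If no argument for $\kappa(x,y)$ does, put $w(x,y)=\bot$. Otherwise $\widehat A_{x,y}\prec\widehat B_{x,y}$ by Fact 1, and we let $w(x,y)$ be a defeasible rule of $\widehat A_{x,y}$ below all of $\mathsf{Def}(\widehat B_{x,y})$.

In the second case, Fact 1(2) shows that the undefeated argument $\widehat A_{x,y}$ has a strict top rule. By Lemma 2(3), $w(x,y)$ is then the top rule of one of $\widehat a_x,\widehat b_y,\widehat b'_y,\widehat O_y$. So $w$ takes at most $4m+1$ values.

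Suppose $(x,y)$ and $(x',y')$ agree on both $\kappa$ and $w$. Then $\widehat A_{x',y'}$ does not hit $\widehat B_{x,y}$, either by the definition of $\bot$ or by (2) and Fact 1. Thus $x'\le x$ and $y'\le y$, and by symmetry the pairs are equal. It follows that $m^2\le2d(4m+1)$, which is false for $m=8d+1$. ∎

The democratic orderings need a different example. It combines two copies of Example 1, and uses self-undercutting arguments to occupy the spare ways of attacking a rule.

**Theorem 8.** *Under either democratic ordering, there is a finite tidy prem-ISAF with classical negation, total priorities and bodies of size two that is not simulated by any rul-ISAF with classical negation.*

*Proof.* Let $p,q_0,q_1$ be atoms, write $\neg^t$ for $t$ negations, and put $\chi_0=\neg^2p$ and $\chi_1=\neg^3p$. For each side $s\in\{0,1\}$, take a copy of $\mathcal V_2$ with fresh premises and the ranks of Example 1, replacing $\chi$ by $\chi_s$ and $\neg\chi$ by $\chi_{1-s}$. Denote its main arguments by $A_x^s$ and $B^s$.

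Add the following arguments, each built by one defeasible rule from two fresh premises.

| Argument | Conclusion | Name of its rule |
|---|---|---|
| $C^s$ | $\chi_{1-s}$ | $\neg^2q_s$ |
| first guard of side $s$ | $\neg q_s$ | $q_s$ |
| second guard of side $s$ | $\neg^3q_s$ | $\neg^4q_s$ |
| third guard of side 0 | $\neg^4p$ | $\neg^5p$ |
| third guard of side 1 | $\neg p$ | $p$ |

The premises and rule of $C^s$ have rank 0, and those of the guards have rank 1. The framework is rigid. No argument is $\prec C^s$, so $C^s$ is defeated by the three guards of side $s$ and by every argument for $\chi_s$. Each guard of side $s$ defeats itself, but is not attacked by another guard or by an argument for $\chi_s$.

Suppose there is a simulation with classical negation. Lemma 2(4) applies to $B^s$, $C^s$ and the guards.

[**Claim 1.** The images of the arguments for $\chi_s$ share a conclusion $\kappa_s$, and $\kappa_0,\kappa_1$ are contradictories.]

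The image of a guard hits itself. Since $\varphi\notin\overline\varphi$, it does so by an undercut, and every argument with the same conclusion defeats it too. Hence the images of the guards of side $s$ have three different conclusions, none of them shared with the image of an argument for $\chi_s$.

All these images hit $\widehat C^s$, so together they have at most four conclusions. Only one is left for the arguments for $\chi_s$. Finally, $\widehat A^0_\varnothing$ hits $\widehat B^0$, whose conclusion is $\kappa_1$, and $\widehat A^0_{\{1\}}$ does not. Fact 1 completes the claim.

[**Claim 2.** For each $s$, the top rule of $\widehat A^s_\varnothing$ is defeasible.]

We drop the superscript $s$. By Claim 1 and Fact 1, $\widehat A_\varnothing\not\prec\widehat B$, whereas $\widehat A_{\{1\}}\prec\widehat B$ and $\widehat A_{\{2\}}\prec\widehat B$. Since $B$ defeats neither $A_{\{1\}}$ nor $A_{\{2\}}$, their images have strict top rules by Fact 1(2).

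By Lemma 2(3), $\widehat a_2$ is an immediate subargument of $\widehat A_{\{1\}}$, and $\widehat a_1$ is one of $\widehat A_{\{2\}}$. The immediate subarguments of $\widehat A_\varnothing$ are $\widehat a_1$ and $\widehat a_2$, and $\widehat a_1$ is defeasible because it is defeated. If the top rule of $\widehat A_\varnothing$ were strict, we would have
$$\varnothing\neq\mathsf{Rel}(\widehat A_\varnothing)\subseteq\mathsf{Rel}(\widehat A_{\{1\}})\cup\mathsf{Rel}(\widehat A_{\{2\}}).$$
By (2), this gives $\widehat A_\varnothing\prec\widehat B$, a contradiction.

Thus $\widehat A^0_\varnothing$ and $\widehat A^1_\varnothing$ are exposed and have contradictory conclusions. By asymmetry of $\prec$, one of them hits the other. But neither of $A^0_\varnothing$ and $A^1_\varnothing$ attacks the other, so the simulation cannot exist. ∎

**Corollary 1.** *Among frameworks with classical negation, rul-ISAFs are strictly more expressive than tidy prem-ISAFs under elitist last link. Under each of the other three standard orderings, the two classes are incomparable.*

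*Proof.* Theorems 2, 7 and 8 decide one direction. For the other, distinct sets of premises give distinct completions. So the number of completions of a prem-ISAF, when finite, is a power of two. The rul-ISAF consisting of the uncertain rules $\Rightarrow p$ and $p\Rightarrow q$ has three. ∎

### 4.5 Summary of Results

Table 1 gives the worst-case size of a smallest rul-ISAF simulating a tidy prem-ISAF of size $n$. "Bounded" means that bodies have at most $k$ members, for a fixed $k\ge2$. The last column says whether a simulation always exists when both frameworks use classical negation.

| Ordering | Bounded bodies, total priorities | Bounded bodies, any priorities | Any bodies, total or arbitrary priorities | Classical negation |
|---|---|---|---|---|
| Elitist last link | $O(n)$ | $O(n)$ | $O(n)$ | yes |
| Democratic last link | $O(n)$ | $O(n)$ | $2^{\Theta(n)}$ | no |
| Elitist weakest link | polynomial | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ to $2^{O(n^2)}$ | no |
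| Democratic weakest link | polynomial | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ to $2^{O(n^2)}$ | no |

*Table 1. The positive entries follow from Theorems 2 and 3, the lower bounds from Theorems 4–6, and the negative entries from Theorems 7 and 8.*

## 5 Assumption-Based Argumentation with Uncertain Components

Proietti and Yuste-Ginel also ask how the two kinds of uncertainty compare in assumption-based argumentation (ABA). In their setting, arguments are derivations as in Definition 1, with strict rules and with assumptions as premises. Each assumption has exactly one contrary, and $X$ defeats $Y$ iff $X$ concludes the contrary of an assumption of $Y$. Marking assumptions or rules as uncertain gives **asu-IABAFs** and **rul-IABAFs**.

They compare these with two abstract classes. An **arg-IAF** is a graph with some nodes marked as uncertain, and its completions arise by deleting any set of these. An **imp-arg-IAF** may further require that an uncertain node be kept whenever all nodes in a given non-empty set of uncertain nodes are kept. Elementary examples settle all the comparisons left open in their Figure 2.

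**Proposition 2.** *The classes of asu-IABAFs and rul-IABAFs are incomparable. Neither is at least as expressive as arg-IAFs, and hence neither is at least as expressive as imp-arg-IAFs.*

*Proof.* A single uncertain assumption that is its own contrary has two completions, the empty graph and a loop. So does an arg-IAF with one uncertain self-defeating node. A rul-IABAF with an empty completion has no assumptions, and therefore no defeats. It cannot simulate either framework.

Conversely, the uncertain rules $\to p$ and $p\to q$ give three completions, whereas $t$ uncertain assumptions give $2^t$.

Finally, take the arg-IAF with three uncertain nodes $a,b,c$, in which $a$ and $b$ defeat $c$. It has eight completions. A simulating asu-IABAF must have three uncertain assumptions, and these are all its arguments. The two that defeat $\widehat c$ would both be its unique contrary, which is impossible. ∎

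## 6 Conclusions and Research Perspectives

The subsumption of uncertain premises by uncertain rules holds under every argument ordering, as long as size and contrariness are unrestricted. For tidy frameworks, requiring either polynomial size or classical negation leaves exactly one of the four standard orderings, namely elitist last link. In ABA the subsumption fails altogether.

These results concern the reproduction of defeat graphs. They give no lower bound for translations that preserve only accepted conclusions under a chosen semantics. Moreover, only Theorem 5 has been shown to tolerate isolated auxiliary arguments.

Three further questions remain. For weakest link with unbounded bodies, there is a gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$. The frameworks of Theorems 6–8 have strict rules that are not closed under transposition, and we have not determined what happens when that closure is imposed; Theorems 4 and 5 use no strict rules and are unaffected. Finally, we leave open whether linear size, or classical negation, can be preserved under elitist last link without tidiness.

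## References

Antoniou, G., Billington, D., Governatori, G. and Maher, M. J. (2001). Representation results for defeasible logic. *ACM Transactions on Computational Logic* 2(2), 255–287.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2), 321–357.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29(3), 874–897.

Modgil, S. and Prakken, H. (2013). A general account of argumentation with preferences. *Artificial Intelligence* 195, 361–397. Corrected version: arXiv:1804.06763.

Odekerken, D., Lehtonen, T., Wallner, J. P. and Järvisalo, M. (2025). Argumentative reasoning in ASPIC⁺ under incomplete information. *Journal of Artificial Intelligence Research*.

Proietti, C. and Yuste-Ginel, A. (2026). Expressivity results for structured argumentation frameworks with uncertain rules and premises. *Journal of Artificial Intelligence Research* 87, Article 15. arXiv:2510.18631.

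Yuste-Ginel, A. (2026). Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055.

Yuste-Ginel, A. and Proietti, C. (2023). On the instantiation of argument-incomplete argumentation frameworks. *Workshop on Advances in Argumentation in Artificial Intelligence (AI³)*.
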